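# On the capacity needed to realize Gaussian nonanticipative reproduction distributions over a scalar Gaussian channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much capacity a scalar additive Gaussian noise channel needs in order to realize a vector Gaussian reproduction distribution exactly. Feedback, shared randomness and nonlinear codes are allowed. For a single use of a Gaussian test channel with signal-to-noise matrix $S$, the answer is $\frac12\log\det(I+3S)$ up to a universal additive constant, whereas the mutual information is $\frac12\log\det(I+S)$. The same formula holds in steady state for sources with memory, if the decoder uses the past only through its past reproductions. For arbitrary decoders and a $p$-dimensional partially observed Gauss–Markov source with nonsingular observation noise, the required capacity exceeds the nonanticipative rate distortion function (RDF) by $\frac p2\log3+O(1)$ at small distortion. For sources with independent, identically distributed Gauss–Markov components, realizing the optimal reproduction costs an excess linear in $p$ at every fixed distortion per component with positive rate.

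## I. Introduction

This paper is concerned with the realization problem of Charalambous and Stavrou [1]. They design a filter by first finding the optimal reproduction distribution of the nonanticipative RDF $R^{na}(D)$. They then seek an encoder, a channel and a decoder whose cascade has exactly this distribution [1, Definition 2]. Their example asserts that a $p$-dimensional Gauss–Markov source admits such a realization over a *scalar* additive Gaussian noise (AGN) channel with feedback, at capacity $R^{na}(D)$. The linear cascade proposed there has a gain of rank one, so it cannot do this in general. The definition, however, permits arbitrary nonlinear and random codes.

The Gaussian nonanticipative RDF goes back to Gorbunov and Pinsker [2]. A scalar Gauss–Markov source is matched to the scalar AGN channel with feedback [3], in the sense of [4]. For vector sources the RDF is a semidefinite program [5], and its solution is realized over parallel channels [6]. Linear codes with bounded estimation error over a given Gaussian channel are studied in [7], [8]. Rényi data processing gives distortion lower bounds for short source-channel codes [9].

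Exact generation of a conditional distribution is also studied as channel simulation. Over a *noiseless* link it can be done by the Poisson functional representation [10]. Moments of the transmitted index are governed by Rényi quantities [11], [12], and Flamich, Hill, Alajaji and Linder [13] have characterized the corresponding exponential cost up to a constant. These are the closest results to ours. They do not give a code for the AGN channel, on which every index is decoded wrongly with positive probability, because the errors change the output law. Simulation over a *noisy* channel is treated in [14], [15] for finite alphabets, mainly with long blocks and vanishing error.

Our objective is to determine how close any realization can come to the matching asserted in [1]. Shared randomness is allowed throughout. The main results are the following.

**(1)** The least power $P^*(S)$ with which one use of the scalar AGN channel simulates a Gaussian test channel exactly satisfies
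$$c_0^{-1}\det(I+3S)\le 1+P^*(S)\le c_0\det(I+3S).$$
The constant $c_0$ depends neither on $S$ nor on the dimension (Theorems 1 and 2).

**(2)** Suppose the decoder uses the past only through its past reproductions, as the decoder in the example of [1] does. Then a steady-state Gaussian reproduction of rate $\frac12\sum_i\log(1+s_i)$ requires capacity $\frac12\sum_i\log(1+3s_i)+O(1)$, and this suffices (Theorem 3 and Corollary 1).

**(3)** For the source of [1] with nonsingular observation noise, and arbitrary decoders, the least capacity realizing a Gaussian reproduction of small distortion $D$ is $R^{na}(D)+\frac p2\log3+O(1)$. An explicit bound excludes matching at small $D$ for every $p\ge2$ (Theorem 4).

**(4)** For independent, identically distributed Gauss–Markov components, and arbitrary decoders, realizing the optimal reproduction costs an excess linear in $p$ at every fixed distortion per component with positive rate (Theorem 5).

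*Motivation.* Under an exact realization, the conditional law of the state given the reproduction is the Gaussian law computed by the Kalman filter. Our lower bounds concern this requirement. Meeting a mean square error alone is a weaker requirement and is not studied here.

*The number three.* Conveying an information density $\iota$ takes an amplitude of about $e^{\iota}$, hence a power of about $e^{2\iota}$. The mean of $e^{2\iota}$ is a third moment of a likelihood ratio. Accordingly, $\frac12\log\det(I+3S)$ is Sibson's information of order three [16].

*The code.* The decoder maps the channel output onto curves, as in [17]. Our curves are random ellipses, and the encoder selects one by the method of [10]. It then chooses a magnification at which the law of the decoding errors is dominated pointwise by the target law. A randomization at the encoder cancels these errors exactly. This last step is related to the mixture decompositions used for exact synthesis in [18].

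Section II gives the formulation. Section III proves the one-shot lower bound, and Section IV constructs the code. Section V treats sources with memory, and Section VI gives the Gauss–Markov examples.

## II. Formulation

Logarithms are natural. We write $F\lesssim G$ if $F\le cG$ for a universal constant $c$. The source $\{Y_t:t\ge0\}$ is a centered Gaussian process in $\mathbb R^p$.

**Definition 1 (Gaussian Reproduction).** A Gaussian reproduction is a centered jointly Gaussian law of $\{(Y_t,\tilde Y_t)\}$ with the following properties. For each $t$, $\tilde Y^t$ is conditionally independent of the future of the source given $Y^t$, and $I(Y^t;\tilde Y_t|\tilde Y^{t-1})<\infty$.

The channel is $B_t=A_t+Z_t$, with $Z_t$ IID $N(0,1)$. The shared random variables $\Omega_t$ are IID uniform. The source, the noise and the shared randomness are independent.

**Definition 2 (Realization).** A realization of a Gaussian reproduction consists of measurable maps
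$$A_t=\Phi_t(Y^t,B^{t-1},\Omega^t),\qquad \tilde Y_t=g_t(B^t,\Omega^t)$$
which induce the prescribed law. It is *recursive* if $\tilde Y_t=g_t(B_t,\tilde Y^{t-1},\Omega_t)$. With $P_t\triangleq\mathbb EA_t^2$, its capacity is
$$C\triangleq\tfrac12\log(1+P),\qquad P\triangleq\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^nP_t .$$

Private randomness can be included in $\Omega_t$, so our lower bounds for arbitrary realizations cover the codes of [1, Definition 2]. Conversely, one idle channel use before time $0$ gives both ends the same Gaussian number through feedback. All the $\Omega_t$ can be extracted from it.

**Definition 3 (One-Shot Simulation).** Let $S\succeq0$ and $X\sim P_X\triangleq N(0,S)$. Let $\Omega$ be independent of $X$, let $A$ be any real random variable, and let $Z\sim N(0,1)$ be independent of $(X,\Omega,A)$. These form a simulation of $S$ if some $Y=g(A+Z,\Omega)$ has conditional law $\gamma_x\triangleq N(x,I)$ given $X=x$. The infimum of $\mathbb EA^2$ over simulations is $P^*(S)$.

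By rotation we take $S=\mathrm{diag}(s_1,\dots,s_p)$. For $q\in\{2,3\}$ define
$$\sigma_i^2=1+qs_i,\quad \rho_i^2=1-\sigma_i^{-2},\quad \Gamma=\mathrm{diag}(\rho_i),\quad M=\prod_i\sigma_i,\quad Q=N(0,I+qS).$$
The likelihood ratio $L(x,y)\triangleq\frac{d\gamma_x}{dQ}(y)$ satisfies
$$\log L(x,y)=\log M-\tfrac12|x|^2+\langle x,y\rangle-\tfrac12|\Gamma y|^2.\tag{1}$$

**Lemma 1.** For every $y$, the measure $M^{1-q}L(x,y)^qP_X(dx)$ is the law of $\Gamma^2y+\Gamma\xi$, where $\xi\sim N(0,I/q)$.

*Proof.* It suffices to treat one coordinate with $s>0$. Since $1/s+q=\sigma^2/s=q/\rho^2$, the density equals
$$\frac{\sigma}{\sqrt{2\pi s}}\exp\Big(-\frac{q}{2\rho^2}(x-\rho^2y)^2\Big),$$
which is the density of $N(\rho^2y,\rho^2/q)$. ∎

Except in the proof of Theorem 1(1), these symbols refer to $q=3$. By Lemma 1,
$$\bar P(dx,dy)\triangleq M^{-2}L(x,y)^3P_X(dx)Q(dy)$$
is a probability measure. Under it, $y\sim Q$ and $x=\Gamma^2y+\Gamma\xi$, with $\xi\sim N(0,I/3)$ independent of $y$.

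## III. Lower Bound on the Power

**Theorem 1 (Lower Bound).** For every dimension and every $S\succeq0$,

**(1)** $P^*(S)+\frac12\ge\frac1\pi\det(I+2S)$;

**(2)** $1+P^*(S)\ge c_0^{-1}\det(I+3S)$, with $c_0$ universal.

*Proof.* Fix a simulation with $P=\mathbb EA^2<\infty$. Put $B=A+Z$, and let $\varphi$ be the standard normal density.

(1) This is Rényi data processing, as in [9]. Take $q=2$. Lemma 1 gives $\mathbb EL(X,y)^2=M$ for every $y$, and therefore $\mathbb EL(X,Y)=M$. Since $\Omega$ is independent of $X$, Cauchy–Schwarz gives
$$M=\int\mathbb E\big[\varphi(v-A)L(X,g(v,\Omega))\big]dv\le\sqrt M\int\sqrt{\mathbb E\varphi(v-A)^2}\,dv .$$
Here $\mathbb E\varphi(v-A)^2=f(v)/(2\sqrt\pi)$, where $f$ is a probability density with second moment $P'=P+\frac12$. Also
$$\Big(\int\sqrt f\Big)^2\le\int f(v)\Big(1+\frac{v^2}{P'}\Big)dv\int\frac{dv}{1+v^2/P'}=2\pi\sqrt{P'}.$$
Hence $M^2\le\pi P'$.

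(2) Take $q=3$. Since $\varphi\le\frac12$, every measurable set $E$, with sections $E_y=\{x:(x,y)\in E\}$, satisfies
$$\mathbb P\big((X,Y)\in E,\ |B|\le T\big)=\int_{-T}^T\mathbb E\big[\varphi(v-A)1_E(X,g(v,\Omega))\big]dv\le T\sup_yP_X(E_y).\tag{2}$$

Put $\iota=\log(L/M)$ and $V=\sum_i\rho_i^2$. Under $\bar P$ write $y_i=\sigma_i\eta_i$, with $\eta$ standard normal. Then (1) becomes
$$\iota=\sum_i\Big[\frac{\rho_i^2}2(\eta_i^2-\xi_i^2)+\frac{\rho_i}{\sigma_i}\eta_i\xi_i\Big].$$
The summands are independent, with variances $\frac59\rho_i^4+\frac13\rho_i^2(1-\rho_i^2)$. Thus $\mathrm{Var}_{\bar P}\,\iota\le V$.

We also need $\iota$ to be spread out when $y$ is given. The conditional characteristic function of one summand has modulus
$$(1+\rho^4t^2/9)^{-1/4}\exp\Big(-\frac{\rho^2(1-\rho^2)\eta^2t^2}{6(1+\rho^4t^2/9)}\Big).$$
Use $\mathbb Ee^{-c\eta^2/2}=(1+c)^{-1/2}\le(1+c)^{-1/4}$. For $|t|\le1$, the mean of this modulus is at most
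$$\big(1+\rho^4t^2/9+\rho^2(1-\rho^2)t^2/3\big)^{-1/4}\le(1+\rho^2t^2/9)^{-1/4}\le e^{-\rho^2t^2/40}.$$
Esseen's inequality [19] states that $\sup_v\mathbb P(v\le W\le v+1)\lesssim\int_{-1}^1|\mathbb Ee^{itW}|\,dt$ for every real random variable $W$. Consequently $\tau(y)\triangleq\sup_{k\in\mathbb Z}\bar P(k\le\iota<k+1\,|\,y)$ satisfies
$$\bar\tau\triangleq4\int\tau\,dQ\lesssim\int_{-1}^1e^{-Vt^2/40}dt\lesssim(1+V)^{-1/2}.$$

For $k\in\mathbb Z$, let $E_k=\{(x,y):\tau(y)\le\bar\tau,\ k\le\iota<k+1\}$ and $\pi_k=\bar P(E_k)$. By the inequalities of Markov and Chebyshev, some set of at most $4\sqrt V+2$ indices has total mass $\sum\pi_k\ge\frac12$. Hölder's inequality then gives $\sum_k\pi_k^3\gtrsim(1+V)^{-1}$.

The law of $(X,Y)$ is $e^{-2\iota}\bar P$, and $P_X(dx)=M^{-1}e^{-3\iota}\bar P(dx|y)$. Hence
$$\mathbb P((X,Y)\in E_k)\ge e^{-2k-2}\pi_k,\qquad\sup_yP_X((E_k)_y)\le e^{-3k}\bar\tau/M .$$
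Apply (2) with $T_k=Me^{k-2}\pi_k/(2\bar\tau)$. The event $\{(X,Y)\in E_k,\ |B|>T_k\}$ has probability at least $\frac12e^{-2k-2}\pi_k$. These events are disjoint, so
$$1+P=\mathbb EB^2\ge\sum_k\tfrac12T_k^2e^{-2k-2}\pi_k=\frac{M^2}{8e^6\bar\tau^2}\sum_k\pi_k^3\gtrsim M^2.\qquad∎$$

## IV. Existence of an Exact Code

In this section the lower bound is attained up to a universal factor. We enlarge $c_0$ as needed and do not optimize it.

**Theorem 2 (Existence).** For every $S\succeq0$ there are an encoder $A=\Phi(x,\Omega)$ and a decoder $g$ such that $g(A+Z,\Omega)\sim\gamma_x$ for every $x\in\mathbb R^p$, and
$$1+\mathbb E\,\Phi(X,\Omega)^2\le c_0\det(I+3S),\qquad X\sim N(0,S).$$

We may assume $S\succ0$ and $\mathrm{tr}\,S\ge1$. Indeed, some $S'\succeq S$ has these properties and satisfies $\det(I+3S')\le5\det(I+3S)$. To use a code for $S'$, add a shared $N(0,S'-S)$ vector to $x$ and subtract it from the output.

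Three lemmas precede the proof. The first reduces exact simulation to a pointwise approximation. Call $f$ a *target* if $0\le f\le2$ and $\int f\,d\gamma_x=1$.

**Lemma 2 (Error Cancellation).** Fix $x$, the law of the shared randomness, and the decoder. Suppose that for every target $f$ some encoder of power at most $P(x)$ produces the output law $(f+e)\gamma_x$, with $|e|\le\frac12$. Then some encoder of power at most $P(x)$ produces $\gamma_x$.

*Proof.* Put $f_0=1$. Let $e_i$ be the error for $f_i$, and put $f_{i+1}=1-2e_i$. This is again a target, since $\int e_i\,d\gamma_x=0$. Use the $i$th encoder with probability $2^{-i-1}$. With $e_{-1}=0$, the output density is
$$\sum_{i\ge0}2^{-i-1}(1-2e_{i-1}+e_i)=1.\qquad∎$$

*Random ellipses.* Let $m=\lceil\sqrt{\mathrm{tr}\,S}\rceil$, so that $\mathrm{tr}\,S\le m^2\le4\,\mathrm{tr}\,S$. For $u=(\alpha,\beta)$ with law $\mu\triangleq Q\otimes Q$, put
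$$y(\theta)=\alpha\cos\theta+\beta\sin\theta,\qquad\theta_k=2\pi k/m,\qquad y_k=y(\theta_k),\quad k=1,\dots,m.$$
For every $\theta$, the pair $(y(\theta),y'(\theta))$ has law $\mu$.

Call $k$ *fast* if $|\Gamma y'(\theta_k)|\ge m/2$. Since $\Gamma y'(\theta_k)\sim N(0,3S)$, its squared norm $W$ satisfies $\mathbb EW\ge3m^2/4$ and $\mathbb EW^2\le3(\mathbb EW)^2$. By the Paley–Zygmund inequality, $k$ is fast with probability $p_0\ge4/27>1/7$.

Fix $x$ and a target $f$. Write $L_k=L(x,y_k)$, and define
$$w_k(u)=\frac{f(y_k)L_k\,1\{k\text{ fast}\}}{mp_0}\le\frac{14L_k}m,\qquad F(u)=\sum_kw_k(u).$$
Position and velocity are independent under $\mu$. Hence, for $\psi\ge0$,
$$\int\sum_kw_k\psi(y_k)\,d\mu=\int\psi f\,d\gamma_x.\tag{3}$$
In particular, $\int F\,d\mu=1$.

*Selection.* The shared randomness is an IID sequence $u_1,u_2,\dots$ with law $\mu$. The encoder draws independent unit-rate Poisson arrival times $T_1<T_2<\cdots$ and selects $J=\arg\min_jT_j/F(u_j)$. By the Poisson functional representation [10], $u_J$ has law $F\mu$. It then selects $K=k$ with probability $w_k(u_J)/F(u_J)$. By (3), the point $y_K(u_J)$ has law $f\gamma_x$.

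The next lemma controls the selected ellipse and the ellipses with which it may be confused.

**Lemma 3 (Selection).** Let $j\mapsto j'$ be any deterministic map of the positive integers to themselves, and let $\Psi\ge0$. Then

**(1)** $\mathbb E[J^2\Psi(u_J)]\le16\int(F+F^3)\Psi\,d\mu$;

**(2)** $\mathbb E[J^2\Psi(u_{J'})]\le16\int(F+F^3)\big(\Psi+\int\Psi\,d\mu\big)d\mu$;

**(3)** $\mathbb E\Psi(u_{J'})\le\int(2+F)\Psi\,d\mu$.

*Proof.* Let $G_j$ be the event that $T_j/F(u_j)$ is one of the two smallest ratios. We use the Mecke formula [20]. It evaluates the expected sum over the points $(u_j,T_j)$ by inserting a point $(u,t)$ into an independent copy of the process and integrating against $\mu(du)\,dt$.

The number $N_1$ of points with ratio below $t/F(u)$ is Poisson with mean $t/F(u)$. The number $N_2$ of remaining points with time below $t$ is independent of $N_1$, and is Poisson with mean at most $t$. If $N_1\le1$, the inserted point has index at most $2+N_2$. Substituting $t=Fv$ gives
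$$\begin{aligned}\sum_jj^2\mathbb E[1_{G_j}\Psi(u_j)]&\le\int\Psi F\int_0^\infty(1+v)e^{-v}(4+5Fv+F^2v^2)\,dv\,d\mu\\&=\int(8F+15F^2+8F^3)\Psi\,d\mu\le16\int(F+F^3)\Psi\,d\mu.\end{aligned}\tag{4}$$
This proves part (1).

Suppose $j'\ne j$. The event $\{J=j\}$ implies that $j$ has the smallest ratio once $j'$ is deleted. The latter event is independent of $u_{j'}$ and is contained in $G_j$. Thus
$$\mathbb E[1\{J=j\}\Psi(u_{j'})]\le\mathbb P(G_j)\int\Psi\,d\mu.$$
Part (2) follows from (4), with the terms $j'=j$ covered by part (1). Part (3) follows from $\sum_j\mathbb P(G_j)=2$ and $u_J\sim F\mu$. ∎

Let $\Pi$ be the orthogonal projection onto the span of $\Gamma\alpha$ and $\Gamma\beta$. Put $\xi_k=\Gamma^{-1}x-\Gamma y_k$.

**Lemma 4 (Weight of an Ellipse).** For all $u$ and $k$,
$$F(u)\lesssim m^{-1}L_k\,e^{|\Pi\xi_k|^2/2}.$$

*Proof.* Put $z(\theta)=\Gamma y(\theta)$ and $c=\Pi\Gamma^{-1}x$. By (1) and Pythagoras' theorem,
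$$L(x,y(\theta))=L_k\,e^{|\Pi\xi_k|^2/2}\,e^{-|z(\theta)-c|^2/2}.$$
It therefore suffices to show that $\sum_{l\text{ fast}}e^{-|z(\theta_l)-c|^2/2}\lesssim1$.

For $t>0$, consider the subset of the circle
$$\mathcal A_t=\{\theta:|z(\theta)-c|\le t,\ |z'(\theta)|\ge m/2\}.$$
It is defined by two trigonometric polynomials of degree at most two. Each has at most four zeros unless it vanishes identically, so $\mathcal A_t$ has at most eight components.

Choose orthonormal coordinates in the range of $\Pi$. There are at most two, and each coordinate of $z$ is a sinusoid. It is therefore constant or takes each value at most twice. On $\mathcal A_t$ it lies in an interval of length $2t$. Hence $\int_{\mathcal A_t}|z'|\,d\theta\le8t$, and $\mathcal A_t$ has measure at most $16t/m$.

It follows that $\mathcal A_t$ contains at most $8+3t$ of the $\theta_l$. The sum is at most $\sum_{t\ge1}(8+3t)e^{-(t-1)^2/2}$, a universal constant. ∎

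*Proof of Theorem 2.*

*Decoder.* For each pair $(j,r)$ of positive integers, form a block of $3m$ consecutive cells of length $r$. Cell $m+k$ is decoded as $y_k(u_j)$, for $1\le k\le m$. The first $m$ cells are decoded as $y_1(u_j)$, and the last $m$ as $y_m(u_j)$.

Place the blocks consecutively on $[0,\infty)$ in order of $jr^3$, breaking ties in a fixed way. Attach $(-\infty,0)$ to the first cell. Block $(j,r)$ ends no later than
$$\sum_{r'\ge1}3mr'\,\frac{jr^3}{r'^3}\le5mjr^3.\tag{5}$$
This decoder depends neither on $x$ nor on $f$.

*Encoder.* Put $\ell(\theta)=\log L(x,y(\theta))$, and define
$$a(u,k)=|\ell'(\theta_k)|/m,\qquad b(u)=\max_\theta|\ell(\theta)|/m^2.$$
For $d\in\mathbb Z$, let $j[r,d]$ be the ellipse index of the block $d$ places after block $(j,r)$. If there is no such block, put $j[r,d]=j$. Given the selection $(J,K)$, call $r$ *admissible* if
$$a(u_J,K)\le r\quad\text{and}\quad b(u_{J[r,d]})\le r+|d|\ \text{ for all }d\in\mathbb Z .$$
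Let $r_*$ be the least admissible integer $r\ge r_0\triangleq1600$. The encoder sends the midpoint of cell $m+K$ of block $(J,r_*)$. The next step shows in particular that $r_*<\infty$ almost surely.

*Power for fixed $x$.* We have $r_*^6\le r_0^6+\sum_{r\ge r_0}(r+1)^6\,1\{r\text{ is not admissible}\}$, and
$$1\{r\text{ is not admissible}\}\le\frac{a(u_J,K)^9}{r^9}+\sum_d\frac{b(u_{J[r,d]})^9}{(r+|d|)^9}.$$
The series $\sum_r\sum_d(r+1)^6(r+|d|)^{-9}$ converges. Put $\bar b(x)=\int b^9d\mu$. Lemma 3(1), applied after averaging over $K$, and Lemma 3(2) give
$$\mathbb E[J^2r_*^6]\lesssim\int(1+F^2)\sum_kw_k\big(1+a(u,k)^9+b(u)^9+\bar b(x)\big)d\mu .$$

In the $k$th term use $w_k\le14L_k/m$ and Lemma 4. The resulting $m$ integrals are equal, because $\mu$, $b$ and $\Pi$ are invariant under shifts of $\theta$. With (5), we obtain $\mathbb EA^2\lesssim\Xi(x)$, where
$$\Xi(x)\triangleq\int\big(m^2L+L^3e^{|\Pi\xi|^2}\big)\big(1+a^9+b^9+\bar b(x)\big)d\mu.\tag{6}$$
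Here $L=L(x,\alpha)$, $\xi=\Gamma^{-1}x-\Gamma\alpha$ and $a=|\langle\xi,\Gamma\beta\rangle|/m$.

The function $\Xi$ does not depend on $f$. It is finite at every $x$, because $L$ is then a constant multiple of $e^{-|\xi|^2/2}$ and the second factor has polynomial growth.

*Average power.* Let $\mathbb E_1$ refer to $x\sim P_X$ and $\alpha\sim\gamma_x$, and let $\mathbb E_3$ refer to $(x,\alpha)\sim\bar P$. In both cases $\beta\sim Q$ is independent. With $\Upsilon=1+a^9+b^9+\bar b(x)$,
$$\int\Xi\,dP_X=m^2\,\mathbb E_1\Upsilon+M^2\,\mathbb E_3\big[e^{|\Pi\xi|^2}\Upsilon\big].$$

We claim that $\Upsilon$ has a universally bounded fifth moment under both laws. Gaussian hypercontractivity [21] gives $\|W\|_{45}\le44\|W\|_2$ for every polynomial $W$ of degree at most two in jointly Gaussian variables. So second moment bounds suffice.

Under both laws the coordinates of $\xi$ are independent and centered. Their variances are $\rho_i^2+\frac13\sigma_i^{-2}\le1$ and $\frac13$, respectively. Hence $\mathbb E\langle\xi,\Gamma\beta\rangle^2\le3m^2$, which controls $a$.

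By (1),
$$m^2b\le\log M+\tfrac12|x|^2+|\langle x,\alpha\rangle|+|\langle x,\beta\rangle|+\tfrac12|\Gamma\alpha|^2+\tfrac12|\Gamma\beta|^2 .$$
Under both laws the triples $(x_i,\alpha_i,\beta_i)$ are independent centered Gaussian vectors, with
$$\mathbb Ex_i^2\le3s_i,\qquad\mathbb E\alpha_i^2\le\sigma_i^2,\qquad\mathbb E\beta_i^2=\sigma_i^2,\qquad|\mathbb Ex_i\alpha_i|\le3s_i.$$
Also $\log M\le\frac32m^2$ and $\sum_is_i\sigma_i^2\le4m^4$. Every term in the bound on $m^2b$ therefore has $L^2$ norm $\lesssim m^2$. The same holds if $(\alpha,\beta)$ is replaced by an independent draw from $\mu$, which controls $\bar b$ by Jensen's inequality. This proves the claim.

Under $\mathbb E_3$, the vector $\xi\sim N(0,I/3)$ is independent of $\Pi$, and $\Pi$ has rank at most two. Thus $\mathbb E_3\exp(\frac54|\Pi\xi|^2)\le6$. Hölder's inequality with exponents $\frac54$ and $5$ gives
$$\int\Xi\,dP_X\lesssim m^2+M^2\lesssim M^2,\tag{7}$$
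where we used $M^2\ge1+3\,\mathrm{tr}\,S$.

*Errors within the block.* The function $\ell$ is a trigonometric polynomial of degree at most two. Bernstein's inequality gives $|\ell''|\le4m^2b$. By Taylor's formula and admissibility, on the selected ellipse,
$$|\log L_k-\log L_K|\le2\pi a(u_J,K)|k-K|+8\pi^2b(u_J)(k-K)^2\le100r_*(k-K)^2 .$$
Given everything except $Z$, the probability of decoding an index $k\ne K$ in the transmitted block is at most
$$e^{-r_*^2(k-K)^2/8}\le\frac{L_k}{L_K}\,e^{-r_0^2(k-K)^2/16}.$$
The pair $(u_J,K)$ has law $w_k(u)\mu(du)$, and $w_K/L_K\le14/m$. Hence, for $\psi\ge0$, these errors contribute to $\mathbb E\psi(Y)$ at most
$$\frac{14}m\sum_k\int L_k\psi(y_k)\,d\mu\ \sum_{l\ne0}e^{-r_0^2l^2/16}\le\frac18\int\psi\,d\gamma_x.\tag{8}$$

*Errors outside the block.* Fix $r\ge r_0$ and $d\ne0$, and put $\nu=r+|d|$. If $r_*=r$, reaching the block at offset $d$ requires noise of a specified sign and of size at least $mr+3m(|d|-1)\ge m\nu/2$. This has probability at most $e^{-m^2\nu^2/8}$.

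By admissibility, the ellipse of that block has $b\le\nu$. On any such ellipse, $L_k\ge e^{-m^2\nu}$ and $2+F\le16e^{m^2\nu}$. Apply Lemma 3(3) with $j'=j[r,d]$ and $\Psi=1\{b\le\nu\}\sum_k\psi(y_k)$. The contribution of the pair $(r,d)$ is at most
$$16m\,e^{2m^2\nu-m^2\nu^2/8}\int\psi\,d\gamma_x\le16e^{-\nu}\int\psi\,d\gamma_x .$$
The sum over $r\ge r_0$ and $d\ne0$ is at most $\frac18\int\psi\,d\gamma_x$.

*Cancellation.* Together with (8), this shows that the erroneous outputs have density at most $\frac14$ with respect to $\gamma_x$. Correct decoding has conditional probability at least $\mathbb P(|Z|<r_0/2)\ge\frac34$. By (3), the correct outputs have density between $\frac34f$ and $f$. The output law is therefore $(f+e)\gamma_x$ with $|e|\le\frac12$.

Lemma 2 now gives an exact encoder of power $\lesssim\Xi(x)$, and (7) gives the average power. All kernels used are measurable in $x$. The successive densities $e_i$ can therefore be chosen jointly measurable in $(x,y)$, and the final encoder is measurable. ∎

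## V. Realization of Nonanticipative Reproductions

Fix a Gaussian reproduction, and define
$$\bar Y_t=\mathbb E[\tilde Y_t|Y^t,\tilde Y^{t-1}],\qquad\bar Y_t^-=\mathbb E[\tilde Y_t|Y^{t-1},\tilde Y^{t-1}],\qquad\bar Y_t^+=\mathbb E[\tilde Y_t|\tilde Y^{t-1}].$$
Let $\Theta_t=\mathrm{Cov}(\tilde Y_t-\bar Y_t)$. Since the information in Definition 1 is finite, the vectors $\tilde Y_t-\bar Y_t^\pm$ lie in the range of $\Theta_t$. Working in this range, put
$$U_t^\pm=\Theta_t^{-1/2}(\bar Y_t-\bar Y_t^\pm),\qquad S_t^\pm=\mathrm{Cov}(U_t^\pm).$$
Then
$$\Theta_t^{-1/2}(\tilde Y_t-\bar Y_t^\pm)=U_t^\pm+N_t,\tag{9}$$
where $N_t\sim N(0,I)$ is independent of $(Y^t,\tilde Y^{t-1})$. In particular,
$$I(Y^t;\tilde Y_t|\tilde Y^{t-1})=\tfrac12\log\det(I+S_t^+).$$

**Theorem 3 (Realization).** For every Gaussian reproduction the following hold.

**(1)** Every realization has $P_t\ge P^*(S_t^-)$ for all $t$.

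**(2)** Every recursive realization has $P_t\ge P^*(S_t^+)$ for all $t$.

**(3)** Some recursive realization has $1+P_t\le c_0\det(I+3S_t^+)$ for all $t$.

*Proof.* (1) By nonanticipation, $U_t^-$ is a linear function of the source innovation $Y_t-\mathbb E[Y_t|Y^{t-1}]$. It is thus independent of $\Omega\triangleq(Y^{t-1},Z^{t-1},\Omega^t)$. The left side of (9), with the minus sign, is a function of $(B_t,\Omega)$. So time $t$ of the realization is a simulation of $S_t^-$.

(2) The vector $U_t^+$ is independent of $\Omega\triangleq(\tilde Y^{t-1},\Omega_t)$. For a recursive decoder, the left side of (9) with the plus sign is a function of $(B_t,\Omega)$. This gives a simulation of $S_t^+$.

(3) Through feedback, the encoder knows $\tilde Y^{t-1}$. It applies the code of Theorem 2 to $x=U_t^+$, using $\Omega_t$. If the output is $y$, the decoder sets $\tilde Y_t=\bar Y_t^++\Theta_t^{1/2}y$. Given the whole source and $\tilde Y^{t-1}$, this vector has law $N(\bar Y_t,\Theta_t)$. Induction on $t$ gives the prescribed joint law, and hence also the power bound. ∎

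**Corollary 1 (Steady State).** Suppose the eigenvalues of $S_t^+$, padded with zeros, converge to $s_1,\dots,s_p$. The directed information rate is then $R=\frac12\sum_i\log(1+s_i)$. The infimum $C^{rec}$ of the capacities of recursive realizations satisfies
$$\Big|C^{rec}-\frac12\sum_{i=1}^p\log(1+3s_i)\Big|\le\frac12\log c_0 .$$
In particular, capacity $R+\frac p2\log3+\frac12\log c_0$ always suffices.

*Proof.* Combine Theorems 1 and 3, and use $1+3s\le3(1+s)$. ∎

## VI. Examples

Distortion is $\mathbb E|Y_t-\tilde Y_t|^2$, averaged over time. As in [1], $R^{na}_{0,n}(D)$ is the infimum of $\sum_{t=0}^nI(Y^t;\tilde Y_t|\tilde Y^{t-1})$ over all nonanticipative reproductions with average distortion at most $D$. We put $R^{na}(D)=\limsup_n\frac1{n+1}R^{na}_{0,n}(D)$. In this section decoders are arbitrary.

*Partially observed source.* Consider the system of [1], with centered Gaussian $X_0$ and independent standard white noises:
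$$X_{t+1}=\mathsf AX_t+\mathsf BW_t,\qquad Y_t=\mathsf CX_t+\mathsf GV_t\in\mathbb R^p .$$

**Assumption 1.** The pair $(\mathsf C,\mathsf A)$ is detectable, $(\mathsf A,\mathsf B)$ is stabilizable, and $\mathsf G\mathsf G^{tr}\succ0$.

By Kalman filtering theory, $\Sigma_t\triangleq\mathrm{Cov}(Y_t|Y^{t-1})$ converges to some $\Sigma\succ0$, and the steady-state predictor of $Y_t$ is stable. Let $H_1,H_2,\dots$ be its impulse response, and put
$$H=\sum_kH_kH_k^{tr},\qquad\kappa=\frac{1+\|H\|}{\lambda_{\min}(\Sigma)} .$$
Let $C^G(D)$ be the infimum of the capacities of realizations of Gaussian reproductions whose upper limiting average distortion is at most $D$. A lower bound on $C^G(D)$ applies in particular to every optimal Gaussian reproduction.

**Theorem 4 (Small Distortion).** Under Assumption 1, for every $D>0$,
$$\Big|C^G(D)-R^{na}(D)-\frac p2\log3\Big|\le\frac12\log c_0+2\kappa D,\tag{10}$$
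and
$$C^G(D)\ge R^{na}(D)+\frac12\log\frac{2^p}\pi-\kappa D.\tag{11}$$

*Proof.* Put $\delta=D/p$ and $R_0=\frac12\log\det(\Sigma/\delta)$.

First consider the reproduction obtained by adding white $N(0,\delta I)$ noise to $Y_t$. It has distortion $D$, and $S_t^+=\mathrm{Cov}(Y_t|\tilde Y^{t-1})/\delta$. Feeding $\tilde Y$ to the steady-state predictor gives a prediction error for $Y_t$ whose covariance tends to $\Sigma+\delta H$. Therefore, for $q\in\{1,3\}$,
$$\limsup_t\det(I+qS_t^+)\le q^pe^{2R_0}\det\big(I+\delta\Sigma^{-1}(H+I/q)\big)\le q^pe^{2R_0+\kappa D}.\tag{12}$$

For any nonanticipative reproduction, with $D_t=\mathbb E|Y_t-\tilde Y_t|^2$,
$$I(Y^t;\tilde Y_t|\tilde Y^{t-1})\ge I(Y_t;\tilde Y_t|Y^{t-1},\tilde Y^{t-1})\ge\tfrac12\log\big((p/D_t)^p\det\Sigma_t\big).$$
Jensen's inequality and (12) with $q=1$ give
$$R_0\le R^{na}(D)\le R_0+\kappa D/2.\tag{13}$$
The upper bound in (10) follows from (13), Theorem 3(3), and (12) with $q=3$.

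For the lower bounds, fix any Gaussian reproduction of distortion at most $D$. Write $U_t^-=E_t(Y_t-\mathbb E[Y_t|Y^{t-1}])$, and put $\Delta_t=\mathrm{Cov}(Y_t|Y^{t-1},\tilde Y^t)$. Then $\mathrm{tr}\,\Delta_t\le D_t$, and (9) gives $\Delta_t^{-1}=\Sigma_t^{-1}+E_t^{tr}E_t$. Hence $\Sigma_t\Delta_t^{-1}$ has eigenvalues $1+s_i$, where the $s_i$ are those of $S_t^-$ padded with zeros.

For $q\in\{2,3\}$, the weighted arithmetic-geometric mean inequality gives $1+qs\ge(1+s)q^{1-1/(1+s)}$. Thus
$$\det(I+qS_t^-)\ge\frac{\det\Sigma_t}{\det\Delta_t}\,q^{\,p-\mathrm{tr}(\Sigma_t^{-1}\Delta_t)}\ge\det\Sigma_t\Big(\frac p{D_t}\Big)^pq^{\,p-D_t/\lambda_{\min}(\Sigma_t)}.$$
The last expression is convex and decreasing in $D_t$, and $\Sigma_t\to\Sigma$. By Jensen's inequality, the lower limit of its time averages is at least $e^{2R_0}q^{p-\kappa D}$.

Apply Theorems 3(1) and 1, and then (13). The case $q=3$ gives the lower bound in (10), and $q=2$ gives (11). ∎

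Since $2^p>\pi$ for $p\ge2$, inequality (11) excludes the matching $C=R^{na}(D)$ at small distortion for every such vector source. By (10), the best possible realization needs about $3^p$ times the matched power, up to a universal factor as $D\to0$.

*Independent components.* At fixed distortion, a general decoder can store information about the source that is absent from its past reproductions. The next example shows that the excess nevertheless remains linear in $p$.

Let $Y_{t+1}=aY_t+W_t$, where $a\in\mathbb R$ and the $W_t$ are IID $N(0,wI_p)$ with $w>0$. Fix $\delta>0$ such that $\lambda\triangleq a^2\delta+w>\delta$, and let $Y_0\sim N(0,\lambda I_p)$. Define $v$ by $1/v=1/\delta-1/\lambda$, and let $O_t$ be $Y_t$ plus white $N(0,vI_p)$ noise. The stationary optimal reproduction at $D=p\delta$ is $\tilde Y_t=\mathbb E[Y_t|O^t]$, and $R^{na}(D)=\frac p2\log(\lambda/\delta)$ [2], [5]. Corollary 1 gives
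$$C^{rec}=\frac p2\log\Big(\frac{3\lambda}\delta-2\Big)+O(1).$$

**Theorem 5 (Fixed Distortion).** Put $\epsilon=w/(v+\lambda)\in(0,1)$. Every realization of this reproduction has
$$C\ge R^{na}(p\delta)+\frac{w}{2(w+\lambda)}\Big(\frac{p\epsilon^2}4-1\Big).$$

*Proof.* We may assume that all $P_t$ are finite. Let $\mathcal F_t$ be generated by $B^t$ and all the shared randomness. Define $x_t$ and $\zeta_t$ by
$$h(Y_t|\mathcal F_t)=\frac p2\big(\log(2\pi e\delta)-x_t\big),\qquad\zeta_t=\frac1p\log(1+P_t)-\log\frac\lambda\delta .$$
The vector $\tilde Y_t$ is $\mathcal F_t$-measurable and has distortion $p\delta$, so $x_t\ge0$. Also $I(Y_t;B_t|\mathcal F_{t-1})\le\frac12\log(1+P_t)$, which gives $x_0<\infty$. For $t\ge1$, this bound, the conditional entropy power inequality and Jensen's inequality give
$$\zeta_t\ge x_t+\log\frac{a^2\delta e^{-x_{t-1}}+w}\lambda\ge x_t-x_{t-1}+\frac w\lambda x_{t-1}.\tag{14}$$

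Now keep the code, and change the variance of the single vector $W_{t-1}$ to $w'=(1+\epsilon/2)w$. Primes refer to the changed law. Its relative entropy with respect to the original law is at most $p\epsilon^2/16$.

The conditional law of $\tilde Y^t$ given $Y^t$ is unchanged, and $\tilde Y^t$ is an invertible linear function of $O^t$. With $\lambda'=a^2\delta+w'$, it follows that
$$h'(Y_t|\mathcal F_t)\le h'(Y_t|\tilde Y^t)=\frac p2\log\frac{2\pi e}{1/\lambda'+1/v}.$$
The entropy power inequality gives $h'(Y_t|\mathcal F_{t-1})\ge\frac p2(\log(2\pi e\lambda')-x_{t-1})$. Since $1+\lambda'/v=(\lambda/\delta)(1+\epsilon^2/2)$,
$$I'(Y_t;B_t|\mathcal F_{t-1})\ge\frac p2\Big(\log\frac\lambda\delta+\log\Big(1+\frac{\epsilon^2}2\Big)-x_{t-1}\Big).$$

For an upper bound, compare the law of $B_t$ with the Cauchy density of scale $\sqrt{1+P_t}$. The Donsker–Varadhan inequality and $\mathbb EB_t^2=1+P_t$ give
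$$h'(B_t)\le\log\big(\pi\sqrt{1+P_t}\big)+\mathbb E'\log\Big(1+\frac{B_t^2}{1+P_t}\Big)\le\log\big(2\pi\sqrt{1+P_t}\big)+\frac{p\epsilon^2}{16}.$$
Subtracting $h(Z_t)$ yields
$$I'(Y_t;B_t|\mathcal F_{t-1})\le\tfrac12\log(1+P_t)+\tfrac12+p\epsilon^2/16.$$
Since $\log(1+\epsilon^2/2)\ge3\epsilon^2/8$, the two bounds imply
$$\zeta_t\ge\frac{\epsilon^2}4-\frac1p-x_{t-1}.\tag{15}$$

Add $w/\lambda$ times (15) to (14), and average over $t$. The differences $x_t-x_{t-1}$ telescope, and $x_t\ge0$. Thus the lower limiting average of $\zeta_t$ is at least $\frac w{w+\lambda}\big(\frac{\epsilon^2}4-\frac1p\big)$. Concavity of the logarithm completes the proof. ∎

**Remark 1.** For fixed $(a,w,\delta)$, Theorem 5 and Corollary 1 show that the least excess capacity is $\Theta(p)$ as $p\to\infty$. We have not determined its coefficient for nonrecursive decoders when $a\ne0$.
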